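# Global Optimality of Distributed Adaptive Signal Fusion under Orthogonality Constraints, for Generic Signal Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonconvex problems, global optimality of the distributed adaptive signal fusion (DASF) algorithm has rested on the expectation that noise removes it from saddle points. We prove two theorems that use no noise. Both assume exact local solvers, exact statistics and fixed fusion trees, and both hold for almost all covariance matrices.

The first covers principal component analysis, generalized eigenvalue problems and canonical correlation analysis. It requires a random updating order, and either at least three nodes that all compress their signals or sufficiently small local problems. DASF then converges almost surely and linearly to the global optimum from *every* initial filter obtainable from the data by arithmetic and by solving polynomial equations of degree less than the number of channels, provided ties are broken by the same operations. We show that a saddle point can attract DASF only if an iterate contains an exact eigenvector, and that the Abel–Ruffini obstruction forbids this.

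The second covers the cyclic order, with a test that rejects finitely many updates, when all nodes compress by a factor of at least two. From almost every start, DASF converges linearly to a strict local minimizer of any smooth rotation-invariant cost with a generic covariance term. This gives global optimality for the three problems above and for trace ratio optimization. An example shows that genericity cannot be dropped.

## I. Introduction

The DASF algorithm [1], [2] computes a spatial filter with $Q$ outputs in a sensor network whose links carry only $Q$-channel signals. The nodes take turns solving compressed copies of the centralized problem. Its main nonconvex applications are principal component analysis (PCA), the generalized eigenvalue decomposition (GEVD), trace ratio optimization (TRO) and canonical correlation analysis (CCA).

Musluoglu, Hovine and Bertrand [2] establish convergence to a stationary point under continuity and finiteness conditions. In an eigenvalue problem, however, any $Q$ eigenvectors form a stationary point. The passage to the optimal filter in [2, Thm. 7, Cor. 3], as in the earlier algorithms [3], [4], relies on the instability of the other fixed points. Hovine and Bertrand [5] remove the continuity condition for solvers with sufficient decrease, but their conclusion is also stationarity. Instability alone does not suffice: Section V gives a well-posed PCA problem on which most initial filters lead to a saddle point.

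In this paper, we prove global optimality for almost all data, assuming exact statistics, exact local solvers and fixed fusion trees. No continuity or finiteness condition is assumed.

- **Theorem 1** treats PCA, GEVD and CCA with a random updating order, under a mild condition on the network dimensions. Round-robin updating with arbitrarily rare missed turns qualifies. The initial filter need not be random. It may be any rational matrix, or consist of the nodes' own local eigenvectors, as long as ties are broken by ordinary linear algebra.
- **Theorem 2** treats the cyclic order with a vanishing sufficient decrease test, almost every initial filter, and nodes with at least $2Q$ channels. It yields a strict local minimizer for a general smooth rotation-invariant cost, and the global optimum for PCA, GEVD, TRO and CCA.

The standard approach to saddle avoidance pulls a null set back through an iteration map whose derivative is invertible everywhere [6] or almost everywhere [7]. Exact alternating minimization is treated in [8] for two blocks, under a rank condition on the mixed Hessian. A DASF update can be discontinuous, its derivative is never invertible, and its search space moves with the iterate. Theorem 2 follows the pull-back strategy on a quotient space, using the fact that each update in a sweep reads a part of the covariance matrix that the preceding ones did not.

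The closest precedent for Theorem 1 is the work of Chen, Li and Lu [9], where coordinate gradient descent avoids strict saddles from every non-saddle start by using random step sizes. With fixed step sizes, [10] obtains almost every start. Rayleigh–Ritz ascent along random directions is analyzed in [11]. In Theorem 1, only the order of the nodes is random, and an exact solver can land on a saddle point in one step. We exclude this by a Galois argument of the kind used in [12] to prove limits on exact computation. To our knowledge, it has not been used before to prove that an algorithm converges to the optimum.

Section II recalls the setting and Section III gives the results. Section IV applies them to the standard problems, and Section V discusses their limits. The longer proofs are in the appendices.

**Notation:** We write $\operatorname{col}X$ for the column space of $X$, and $\langle A,P\rangle=\operatorname{tr}(A^TP)$. A quadratic form and its bilinear form share one symbol. A null set has Lebesgue measure zero in every chart. A sequence converges linearly if its error is at most $C\rho^i$ for some $C$ and some $\rho<1$.

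## II. Review of the DASF Framework

### A. Problem Description and Assumptions

A connected network has $K\ge2$ nodes. Node $k$ observes $M_k$ channels, and $M=\sum_kM_k>Q$. For filters $X,W\in\mathbb R^{M\times Q}$, we consider

$$
\min_X\ g(XX^T)-\frac{\operatorname{tr}(X^TAX)}{\operatorname{tr}(X^TDX)}\quad\text{s.t. } X^T\Gamma_1X=I_Q, \tag{1}
$$

$$
\min_{X,W}\ g(XW^T)-\operatorname{tr}(X^TAW)\quad\text{s.t. } X^T\Gamma_1X=W^T\Gamma_2W=I_Q. \tag{2}
$$

Here $g$ is $C^\infty$ and $D,\Gamma_1,\Gamma_2$ are positive definite. The matrix $A$ belongs to the space $\mathcal A$ of symmetric $M\times M$ matrices in (1), and of all $M\times M$ matrices in (2).

With $g=0$, problem (1) is the GEVD problem if $D=\Gamma_1/Q$, PCA if in addition $\Gamma_1=I$, and TRO if $\Gamma_1=I$ and $D$ is arbitrary. Problem (2) with $g=0$ is CCA.

To treat both together, set $W=X$ and $\Gamma_2=\Gamma_1$ in (1). The matrix $P=XW^T$ determines the filters up to a common rotation of their columns. The feasible matrices $P$ form a compact manifold $\mathcal P$, which lies on the sphere of radius $\sqrt Q$ for the norm $\|P\|=\|\Gamma_1^{1/2}P\Gamma_2^{1/2}\|_F$. The cost is

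$$
f(P)=g(P)-w(P)\langle A,P\rangle, \tag{3}
$$

with $w(P)=1/\langle D,P\rangle$ in (1) and $w=1$ in (2).

The phrase **for almost all data** means:

- in (1), for every $g,D,\Gamma_1$ and almost every $A$;
- in (2), for almost every $(\Gamma_1,\Gamma_2)$, every $g$, and almost every $A$.

As in [2], the data are the same at all iterations.

### B. The DASF Algorithm

For each node $q$, fix a spanning tree of the network. Removing $q$ splits the tree into branches $\mathcal B$. Let $X_{\mathcal B}$ be $X$ with the rows outside $\mathcal B$ set to zero, and let $\mathcal Y_q\subset\mathbb R^M$ be the coordinate subspace of node $q$.

When it updates, node $q$ chooses its own block $X_q$ freely and multiplies each $X_{\mathcal B}$ on the right by a $Q\times Q$ matrix. The new columns therefore range over

$$
U_q(X)=\mathcal Y_q\oplus\bigoplus_{\mathcal B}\operatorname{col}X_{\mathcal B}.
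$$

This is the range of the matrix $C_q(X)$ of [2], which consists of the coordinate vectors of $\mathcal Y_q$ followed by the matrices $X_{\mathcal B}$. Define

$$
\mathcal L_q(P)=\{P^+\in\mathcal P:\ \operatorname{col}X^+\subset U_q(X),\ \operatorname{col}W^+\subset U_q(W)\}.
$$

With updating node $q_i$, one DASF iteration is

$$
P^{i+1}\in\operatorname*{argmin}_{\mathcal L_{q_i}(P^i)}f. \tag{4}
$$

The largest possible dimension of $U_q(X)$ is

$$
m_q=M_q+\sum_{\mathcal B}\min\Big(Q,\sum_{k\in\mathcal B}M_k\Big)>Q.
$$

We number the nodes so that $m_1=\max_qm_q$.

Let $V_q(P)$ be the tangent space of the compact manifold $\mathcal L_q(P)$ at $P$. Let $\delta_q(P)=f(P)-\min_{\mathcal L_q(P)}f$ be the decrease available at node $q$. We call $P$ a *fixed point* if $\delta_q(P)=0$ for all $q$. We call it *regular* if any $Q$ rows of $X$, and any $Q$ rows of $W$, are linearly independent.

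We will use four elementary facts. Normalizing $X$ means replacing it by $X(X^T\Gamma_1X)^{-1/2}$, and similarly for $W$.

1. The cost never increases, since $P\in\mathcal L_q(P)$. After an update at $q$ we have $\delta_q=0$, since $\mathcal L_q(P^+)\subset\mathcal L_q(P)$.
2. Each $\delta_q$ is lower semicontinuous. Indeed, if $X_n\to X$, then a feasible $C_q(X)\widetilde X$ is the limit of the normalized matrices $C_q(X_n)\widetilde X$.
3. The spaces $V_q(P)$ span the tangent space of $\mathcal P$, because the $\mathcal Y_q$ span $\mathbb R^M$ and normalization is a submersion. Hence fixed points are stationary.
4. The regular points form an open set of full measure. On it, $\pi_q(P)=(U_q(X),U_q(W))$ is a submersion into a product of Grassmannians, one for each branch and filter. Its fibers are the regular parts of the sets $\mathcal L_q(P)$, and $\ker d\pi_q=V_q$.

## III. Convergence and Optimality

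### A. Fixed Points for Generic Data

**Lemma 1.** *For almost all data, $f$ has finitely many stationary points on $\mathcal P$. Each is regular and has a nonsingular Hessian $H$. Moreover, for every fixed point $\bar P$ and every $q$, the point $\bar P$ is the only minimizer on $\mathcal L_q(\bar P)$, and $H$ is positive definite on $V_q(\bar P)$.*

*Proof.* See Appendix A. ∎

**Lemma 2.** *Near a fixed point $\bar P$ with these properties, the update at $q$ is a smooth map $T_q$. Its derivative at $\bar P$ is the $H$-orthogonal projection $\Pi_q$ with kernel $V_q(\bar P)$. Put $T=T_K\circ\dots\circ T_1$. There is $c>0$ such that, near $\bar P$,*

$$
f(P)-f(T_qP)\ge c\|P-T_qP\|^2, \tag{5}
$$

$$
\max_q\delta_q(P)\ge c\|P-\bar P\|^2,\qquad f(P)-f(TP)\ge c\|P-\bar P\|^2. \tag{6}
$$

*In a small ball of a chart centered at $\bar P$, we also have*

$$
H(T\xi-T\xi')\le H(\xi-\xi'). \tag{7}
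$$

*Proof.* Near a regular point, the sets $\mathcal L_q(P)$ form a smooth family of compact manifolds. A unique nondegenerate minimizer persists smoothly in such a family. Uniform positivity of the Hessians along these manifolds gives (5).

Differentiating $\pi_q\circ T_q=\pi_q$ gives $\xi-\Pi_q\xi\in V_q$. Differentiating the local stationarity equations and using $df(\bar P)=0$ gives $H(\Pi_q\xi,V_q)=0$. We obtain the classical Gauss–Seidel energy identity [13]

$$
H(\xi)-H(\Pi_q\xi)=H(\xi-\Pi_q\xi)\ge0. \tag{8}
$$

Equality means that $\xi$ is $H$-orthogonal to $V_q$. Since the $V_q$ span and $H$ is nonsingular, only $\xi=0$ has this property for all $q$. Consequently, both $\sum_qH(\xi-\Pi_q\xi)$ and $H(\xi)-H(\Pi_K\cdots\Pi_1\xi)$ are positive definite.

Taylor expansion now gives (6). It also gives (7), because in a ball of radius $r$ we have $T\xi-T\xi'=\Pi_K\cdots\Pi_1(\xi-\xi')+O(r|\xi-\xi'|)$. ∎

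### B. Random Updating Order and Prescribed Initialization

Here we consider GEVD, including PCA, and CCA. The first condition has two forms, and either is sufficient.

**Condition 1a.** $K\ge3$, and $M_k>Q$ for every $k$.

**Condition 1b.** $M\ge5$ and $2m_1-Q<M$.

Both imply $M\ge5$ and $m_1<M$. The second allows single-sensor nodes.

**Condition 2.** There is $p>0$ such that, at every iteration and conditionally on the past, each node is selected with probability at least $p$. Ties in (4) are broken without knowledge of future selections.

For example, round-robin updating in which each turn is missed independently with probability $\varepsilon\in(0,1)$ satisfies Condition 2 with $p=\varepsilon^{K-1}(1-\varepsilon)$.

Call $P$ *exact* if $\operatorname{col}X$ contains a generalized eigenvector of $(A,\Gamma_1)$. For CCA, call it exact if $\operatorname{col}X$ and $\operatorname{col}W$ contain the two vectors of a canonical pair.

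**Proposition 1.** *Consider GEVD or CCA under Conditions 1 and 2. For almost all data and every $P^0\in\mathcal P$, almost surely, either $(P^i)_i$ converges linearly to the global minimizer or some iterate is exact.*

*Proof.* See Appendix B. ∎

The second alternative does occur for some starts, such as a start at a suboptimal fixed point. We now show that such starts cannot be computed without solving an equation as large as the centralized one.

Fix a countable field $\Bbbk\subset\mathbb R$ that contains the entries of $\Gamma_1,\Gamma_2$ and does not depend on $A$. Let $\mathbb K$ be the smallest subfield of $\mathbb C$ that contains $\Bbbk$, the entries of $A$, and all roots of every nonzero polynomial over $\mathbb K$ of degree less than $M$.

We say that *ties are broken within $\mathbb K$* if the solver returns column spaces with bases over $\mathbb K$ whenever $U_q(X)$ and $U_q(W)$ have such bases. The local eigenvalues then lie in $\mathbb K$, because $m_q<M$. So the requirement is automatic when the local solution is unique. Otherwise, it is met by choosing eigenvectors through Gaussian elimination and Gram–Schmidt orthogonalization.

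**Proposition 2.** *Consider GEVD or CCA under Condition 1. For almost every $A$, no run that starts from filters with entries in $\mathbb K$ and breaks ties within $\mathbb K$ has an exact iterate, whatever the updating order.*

*Proof.* See Appendix C. ∎

**Theorem 1.** *Consider PCA, GEVD or CCA under Conditions 1 and 2, with ties broken within $\mathbb K$. For almost all data and **every** feasible initialization with entries in $\mathbb K$, DASF converges almost surely and linearly to the global minimizer.*

*Proof.* Proposition 2 excludes the second alternative of Proposition 1. ∎

The exceptional set of data depends on $\Bbbk$ but not on the initialization, which may therefore be chosen with full knowledge of $A$.

### C. Cyclic Updating Order and General Costs

We return to general $g$ in (1) and (2). In sweep $n$, the nodes update in the order $1,\dots,K$. Choose $\varepsilon_n>0$ with $\varepsilon_n\to0$ and $\sum_n\varepsilon_n=\infty$. Nodes $2,\dots,K-1$ accept their local solution $P^+$ only if

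$$
f(P)-f(P^+)\ge\varepsilon_n\|P^+-P\|^2, \tag{9}
$$

and otherwise keep $P$.

This is a variant, with a vanishing threshold, of the skipping rule suggested in [2, Sec. V-B]. The exemption of two nodes parallels [14]. The test needs no extra communication, since $\|P^+-P\|^2=2Q-2\operatorname{tr}(X^{+T}\Gamma_1X\,W^T\Gamma_2W^+)$ can be evaluated from the compressed constraint matrices.

**Condition 3.** $M_k\ge2Q$ for every $k$.

An update at node 1 discards everything about $P$ except $\pi_1(P)$. The next result shows that, generically, the rest of the sweep loses no further dimension.

**Proposition 3.** *Assume Condition 3. For almost all data and every sequence $q_1,\dots,q_s$ of distinct nodes, there is an open set of starts $P^0$, of full measure, on which the successive updates $P^1,\dots,P^s$ are unique, regular and smooth in $P^0$, and $P^0\mapsto\pi_1(P^s)$ is a submersion.*

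*Proof.* See Appendix D. ∎

**Theorem 2.** *Consider (1) or (2) under Condition 3. For almost all data:*

1. *From almost every $P^0$, cyclic DASF with the test (9) rejects finitely many updates and converges linearly to a strict local minimizer of $f$ on $\mathcal P$.*
2. *Without the test, the same convergence holds for almost every $P^0$ whose run satisfies $\|P^{i+1}-P^i\|\to0$.*

*Proof.* See Appendix E. ∎

For $K=2$ no node applies the test, so part 1 concerns the unmodified algorithm. The hypothesis of part 2 is what [2, Thm. 3] derives from its continuity condition.

**Remark 1.** In both theorems the filters themselves converge linearly if, as in [2], the representative of $P^{i+1}$ is chosen closest to the previous one in the local variables. Indeed, some representative lies within $C\|P^{i+1}-P^i\|$ of the previous filters. Near the regular limit, $C_q$ has constant rank and a bounded pseudoinverse. The chosen filter increments therefore decay geometrically.

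## IV. Selected Examples

### A. Generalized Eigenvalue Decomposition and Principal Component Analysis

Take $A=R_{\mathbf{yy}}$, and $\Gamma_1=R_{\mathbf{vv}}$ or $\Gamma_1=I$. Since square roots are available in $\mathbb K$, Theorem 1 applies after orthonormalization to any full-rank matrix of the following kinds:

- a rational or floating-point matrix;
- a real matrix fixed independently of $A$, whose entries are included in $\Bbbk$;
- the stacked principal eigenvectors that the nodes compute from their own signals;
- the result of finitely many power iterations applied to one of these.

The stationary points are spanned by generalized eigenvectors. If an eigenvalue that is left out exceeds one that is included, rotating one eigenvector toward the other lowers the cost. Local minimizers are therefore global, and Theorem 2 also yields the optimum.

### B. Trace Ratio Optimization

Let $\bar P$ be a local minimizer and put $\rho=-f(\bar P)$. Then

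$$
f(P)+\rho=-w(P)\operatorname{tr}\big(X^T(A-\rho D)X\big).
$$

Thus $\bar P$ locally maximizes this trace, with value zero. By the preceding subsection it does so globally, and hence $f\ge-\rho$.

### C. Canonical Correlation Analysis

Take $A=R_{\mathbf{yv}}$, $\Gamma_1=R_{\mathbf{yy}}$ and $\Gamma_2=R_{\mathbf{vv}}$. After whitening and a common rotation, a stationary point satisfies $AW=X\Lambda$ and $A^TX=W\Lambda$ with $\Lambda$ diagonal.

Rotating the $a$th column pair toward an unused singular pair with singular value $\sigma\ge0$ changes the cost by $(\lambda_a-\sigma)\sin^2t$. At a local minimizer, every $\lambda_a$ is therefore at least every unused singular value, so the minimizer is global.

**Corollary 1.** *For PCA, GEVD, TRO and CCA, the limit in Theorem 2 is a global minimizer.*

## V. Violations of the Assumptions

The restriction to almost all data cannot be replaced by well-posedness.

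**Example 1.** Take three fully connected nodes with $m\ge2$ channels each, and $Q=1$. Choose unit vectors $u_k\in\mathcal Y_k$, put $u=(u_2+u_3)/\sqrt2$, and consider PCA for

$$
A=I+2u_1u_1^T+3uu^T.
$$

The two largest eigenvalues are $4$ and $3$, both simple.

Let $X^0$ be uniform on the sphere, and let node 1 update first. If $\beta$ is the squared length of the projection of $u$ onto $U_1(X^0)$, then $\mathbb E\beta=1/m$. The two leading local eigenvalues are $3$ and $1+3\beta$. By Markov's inequality, $X^1=\pm u_1$ with probability at least $1-3/(2m)$.

From there, nodes 2 and 3 can only offer the competing eigenvalue $5/2$. DASF remains at the saddle point $\pm u_1$ for every subsequent updating order.

We do not know whether the test (9) can be omitted unconditionally for $K\ge3$. Exact coordinate minimization can cycle in other settings [15]. We also do not prove Theorem 1 for TRO or for a deterministic order, and neither theorem bounds the time before linear convergence begins.

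## VI. Conclusion

Under the stated conditions and for almost all data, exact DASF reaches the centralized optimum of its standard nonconvex problems without help from noise. For PCA, GEVD and CCA, a slightly random updating order achieves this from every initialization computable by equations of degree less than $M$. With the cyclic order and a vanishing test, almost every initialization leads to a strict local minimizer of a general smooth cost of the form (1) or (2).

## Appendix A

**Lemma 3.** *Let $\psi:N\to\mathbb R$ and $\phi:N\to\mathbb R^d$ be smooth on a manifold $N$, and put $\psi_\alpha=\psi-\langle\alpha,\phi\rangle$.*

(a) *If $\phi$ is an immersion, then $\mathcal C=\{(P,\alpha):d\psi_\alpha(P)=0\}$ is an affine bundle over $N$ of total dimension $d$. For almost every $\alpha$, all stationary points are nondegenerate and the pairs $(P,\alpha)$ avoid a prescribed null subset of $\mathcal C$.*

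(b) *Let $N$ be compact and let $F$ be a polynomial. For almost every $\alpha$, all minimizers of $\psi_\alpha$ have the same image under $\phi$, and $F(\phi(P))=0$ at a minimizer implies $d(F\circ\phi)(P)=0$.*

*Proof.* (a) Stationarity imposes $\dim N$ independent affine equations on $\alpha$. The projection $\mathcal C\to\mathbb R^d$ is smooth between manifolds of equal dimension, so it maps null sets to null sets. Its critical points are the degenerate stationary points, and Sard's theorem applies.

(b) The function $u(\alpha)=-\min\psi_\alpha$ is finite and convex. Wherever it is differentiable, $\nabla u(\alpha)=\phi(P)$ for every minimizer $P$. By Alexandrov's theorem [16, Thms. 13.2 and 13.51], at almost every $\alpha$ the gradient is differentiable relative to its domain, with a symmetric derivative $S$, and $u$ has a second-order expansion with Hessian $S$.

Almost every point of $\{F\circ\nabla u=0\}$ is a density point of that set. At such a point $S\eta=0$, where $\eta=\nabla F(\phi(P))$. Hence

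$$
u(\alpha+t\eta)=u(\alpha)+t\langle\eta,\phi(P)\rangle+o(t^2).
$$

Suppose that $\langle\eta,\phi\rangle$ has derivative $\kappa\ne0$ along a curve $P(s)$ through $P$. Evaluating the cost at $P(s)$ gives

$$
u(\alpha+t\eta)\ge u(\alpha)+t\langle\eta,\phi(P)\rangle+t\kappa s-Cs^2.
$$

The choice $s=t\kappa/(2C)$ contradicts the expansion. ∎

*Proof of Lemma 1.* Since $\mathcal P$ lies on a sphere and $w>0$, the map $P\mapsto w(P)P$ is an immersion. Lemma 3(a) gives nondegeneracy and regularity, and compactness gives finiteness.

Fix $\bar P$. Put $B=\Gamma_1\bar P\Gamma_1-\Gamma_1$ in (1), and $B=\Gamma_1\bar P\Gamma_2$ in (2). Replacing $A$ by $A+tB$ adds $\frac t2w(P)\|P-\bar P\|^2$ and a constant to $f$. This preserves stationarity of $\bar P$.

If $\bar P$ minimizes the cost on $\mathcal L_q(\bar P)$ for one value of $t$, it is the unique and nondegenerate minimizer for every larger value. So each line $A+\mathbb RB$ contains at most one matrix for which $\bar P$ is a nonunique or degenerate minimizer on $\mathcal L_q(\bar P)$. By Fubini's theorem these pairs are null in $\mathcal C$, and Lemma 3(a) excludes them. ∎

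## Appendix B

**Lemma 4.** *Let subspaces $E_1,\dots,E_K$ span $E$. Suppose that $E_1$ has the largest dimension and that $E_1\ne E_1+E_j\ne E$ for some $j$. For a quadratic form $h$ that is nonsingular on each $E_q$, let $\Phi_q$ be the $h$-orthogonal projection with kernel $E_q$. For all $h$ outside a proper algebraic set, the operators $\Phi_1\Phi_q$ generate the algebra of all linear maps of $R=\operatorname{range}\Phi_1$.*

*Proof.* Identify $R$ with $E/E_1$. The operators are rational in $h$, and generating the full algebra is a rank condition on their products. It is enough to find one example.

Choose a complement $R$ of $E_1$ that meets every $E_q$ trivially. This is possible because $\dim E_q\le\dim E_1$. In the decomposition $R\oplus E_1$, a basis matrix of $E_q$ has blocks $F_q$ and $G_q$, with $G_q$ injective. For $h=h_0\oplus\tau I$ with $h_0\succ0$, we have on $R$

$$
\tau(I-\Phi_1\Phi_q)=\tau F_q(F_q^Th_0F_q+\tau G_q^TG_q)^{-1}F_q^Th_0\longrightarrow S_qh_0
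$$

as $\tau\to\infty$, where $S_q=F_q(G_q^TG_q)^{-1}F_q^T\succeq0$.

The ranges of the $S_q$ span $R$, so we may choose the basis of $R$ with $\sum_qS_q=I$. The matrix $S_j$ is nonzero and singular, hence not scalar. It therefore has no zero entry in a generic orthonormal basis. Take $h_0$ diagonal in such a basis, with distinct diagonal entries.

The algebra generated by the $S_qh_0$ contains their sum $h_0$. It thus contains all diagonal matrices, then $S_j$, and then all matrix units. The rank condition persists for large finite $\tau$. ∎

*Proof of Proposition 1.*

**Step 1: Convergence.** Put $\delta=\max_q\delta_q$. The conditional expected decrease at iteration $i$ is at least $p\,\delta(P^i)$, so $\sum_i\delta(P^i)<\infty$ almost surely. By lower semicontinuity, all accumulation points are fixed points. There are finitely many, and each $T_q$ is continuous near them and fixes them. The steps therefore tend to zero, and the sequence converges to one fixed point $\bar P$.

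Suppose that $\bar P$ is the global minimizer. Near it, $f(P)-f(\bar P)$ is comparable to $\|P-\bar P\|^2$. By (6), this excess shrinks by a fixed factor whenever the selected node attains $\delta(P^i)$. By the strong law for bounded martingale differences, such iterations have lower frequency at least $p$. Convergence is then linear.

It remains to treat a fixed point $\bar P$ that is not optimal.

**Step 2: A monotone quantity.** Whiten the coordinates, transforming $A$ and the spaces $U_q$ accordingly. We may assume that the eigenvalues of $A$, or its singular values for CCA, are distinct and nonzero.

Choose representatives with $A\bar W=\bar X\Lambda$ and $A^T\bar X=\bar W\Lambda$, where $\Lambda=\operatorname{diag}(\lambda_1>\dots>\lambda_Q)$. For CCA, $\Lambda\succ0$, because each local problem optimizes the relative rotation of the two filters. Write $\lambda=\lambda_Q$.

Nearby column spaces are those of $\bar X+\Delta$ and $\bar W+\Delta'$, with $\bar X^T\Delta=\bar W^T\Delta'=0$. With a skew-symmetric matrix $\Omega$ describing the relative rotation,

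$$
f=-\operatorname{tr}(N\exp\Omega),\qquad
N=(I+\Delta^T\Delta)^{-1/2}(\Lambda+\Delta^TA\Delta')(I+\Delta'^T\Delta')^{-1/2}. \tag{10}
$$

For GEVD, $\Delta'=\Delta$ and $\Omega=0$.

Let $e=(x,x')$ consist of the last columns of $\Delta$ and $\Delta'$, and let $E$ be the space of these pairs. By (10), the Hessian splits into one block for each column pair and one for $\Omega$. The block of $e$ is twice

$$
h(e)=\tfrac\lambda2(|x|^2+|x'|^2)-x^TAx'.
$$

This form is nonsingular. It takes a negative value, because an unused eigenvalue or singular value exceeds $\lambda$.

Each $V_q$ splits in the same way, with last component

$$
E_q=\{e\in E:x\in U_q(\bar X),\ x'\in U_q(\bar W)\}.
$$

Thus $h$ is positive definite on $E_q$, and $\Pi_q$ acts on $e$ as the projection $\Phi_q$ of Lemma 4.

Let $\theta(P)$ be the smallest eigenvalue of $X^TAW$, or its smallest singular value for CCA. By the min-max principle, **no update decreases $\theta$**. Near $\bar P$ this function is smooth, and (10) shows that $\theta=\lambda$ and $d\theta=0$ wherever $e=0$. With $r=\|P-\bar P\|$, Taylor's formula in $e$ gives

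$$
\lambda-\theta(P)=h(e(P))+O(r|e(P)|^2). \tag{11}
$$

Each $T_q$ preserves $\{e=0\}$ near $\bar P$. Indeed, on that set the last columns of $\bar X$ and $\bar W$ form an exact local eigenvector or singular pair with value $\lambda$. The $Q$th local value at $\bar P$ is simple by Lemma 1, so the update retains this pair. It follows that

$$
e(T_qP)=\Phi_qe(P)+O(r|e(P)|). \tag{12}
$$

The errors in (11) and (12) are relative to $|e|$. They remain negligible even when $e$ is much smaller than the other coordinates.

**Step 3: Escape in the linear system.** We first check the hypotheses of Lemma 4. Under Condition 1a, the block at node $k\ne q$ of any vector in $U_q(\bar X)$ lies in $\operatorname{col}\bar X_k$, a proper subspace in the original coordinates. Hence $U_1+U_2$ is larger than $U_1$ and does not contain $\mathcal Y_3$. Under Condition 1b, some $U_j$ is not contained in $U_1$, while $\dim(U_1+U_j)\le2m_1-Q<M$.

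Next, $h$ avoids the exceptional set of that lemma for almost all data. Among the matrices $A$ that make $\bar P$ stationary, the block of $A$ on the orthogonal complements is free and does not affect $\lambda$. For GEVD, $h$ therefore ranges over all forms. For CCA, its off-diagonal block is free. Its diagonal blocks are $\lambda/2$ times the inner products induced by $\Gamma_1,\Gamma_2$ on $\mathbb R^M/\operatorname{col}\bar X$ and $\mathbb R^M/\operatorname{col}\bar W$, and these are arbitrary as $\Gamma_1,\Gamma_2$ vary. Fubini's theorem and Lemma 3(a) give the assertion.

We claim that **every nonzero $e\in R$ is mapped into $\{h<0\}$ by some finite product of the $\Phi_q$.**

Let $e_0,e_1,\dots$ be obtained by applying independent, uniformly chosen projections, and set

$$
\mathcal S=\Big\{e_0\in E:\sum_j\mathbb E|e_j|^2<\infty\Big\}.
$$

This is a linear subspace, invariant under every $\Phi_q$. As in (8),

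$$
\mathbb Eh(e_{j+1})\le\mathbb Eh(e_j)-c\,\mathbb E|e_j|^2. \tag{13}
$$

For $e_0\in\mathcal S$, this gives $h(e_0)\ge\lim_j\mathbb Eh(e_j)=0$. But $h$ takes negative values on $R$, since $h(\Phi_1e)\le h(e)$. Hence $\mathcal S\cap R$ is a proper subspace of $R$ invariant under all $\Phi_1\Phi_q$. By Lemma 4, it is zero.

If all products kept $h$ nonnegative from some $e_0\in R$, summing (13) would give $e_0\in\mathcal S$, and so $e_0=0$. This proves the claim.

**Step 4: Escape of DASF.** By compactness, there are $L$ and $\eta>0$ such that each unit vector of $R$ is mapped into $\{h\le-\eta\}$ by a product of at most $L$ projections.

Let $P$ be near $\bar P$, just after an update at node 1, with $e(P)\ne0$. Since $T_1P=P$, equation (12) places $e(P)/|e(P)|$ within $O(r)$ of $R$. By (11) and (12), some sequence of at most $L$ updates then produces

$$
\theta-\lambda\ge(\eta-O(r))\,|e(P)|^2>0.
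$$

That sequence has conditional probability at least $p^L$. Once it occurs, monotonicity of $\theta$ rules out convergence to $\bar P$.

A run that converges to $\bar P$ without an exact iterate has $e(P^i)\ne0$ for all large $i$. Almost surely it offers infinitely many such opportunities, spaced at least $L$ iterations apart. The probability of encountering and missing $j$ of them is at most $(1-p^L)^j$. Such runs therefore have probability zero, for each of the finitely many suboptimal fixed points. ∎

## Appendix C

*Proof of Proposition 2.* Enlarging $\Bbbk$ only enlarges $\mathbb K$, so for the Galois argument we may assume that it contains the entries of $\Gamma_1^{-1/2}$ and $\Gamma_2^{-1/2}$. Since $\Bbbk$ is countable, for almost every $A$ the free entries of $\hat A=\Gamma_1^{-1/2}A\Gamma_2^{-1/2}$ are algebraically independent over $\Bbbk$.

Let $\chi$ be the characteristic polynomial of $\hat A$ for GEVD, and of $\hat A\hat A^T$ for CCA. Its Galois group over $\Bbbk(A)$ is the symmetric group $S_M$. To verify this standard fact, realize a generic matrix as $O\Lambda O'^T$. Here $\Lambda$ is a diagonal matrix of indeterminates and $O,O'$ are independent generic points of the irreducible variety $SO(M)$, except that $O'=O$ for GEVD. For a signed permutation matrix $\Sigma$ of determinant one, the substitution

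$$
(O,\Lambda,O')\mapsto(O\Sigma,\Sigma^T\Lambda\Sigma,O'\Sigma)
$$

is a field automorphism that fixes the matrix. These automorphisms realize every permutation of the roots.

Every element of $\mathbb K$ lies in a finite tower $\Bbbk(A)=F_0\subset F_1\subset\dots\subset F_n$, in which $F_{j+1}$ is the splitting field over $F_j$ of a polynomial of degree less than $M$. Let $G_j$ be the Galois group of $\chi$ over $F_j$. Then $G_{j+1}$ is normal in $G_j$, with index at most $(M-1)!<M!/2$.

If $G_j$ contains the alternating group, then $G_{j+1}$ is nontrivial. Since $M\ge5$, it also contains the alternating group. By induction $\chi$ remains irreducible over $F_n$, so **$\chi$ has no root in $\mathbb K$**.

By induction on $i$, the column spaces of all iterates have bases over $\mathbb K$. If an iterate were exact, the eigenvalue problem compressed to its column spaces would share a root with $\chi$. That problem has a characteristic polynomial over $\mathbb K$ of degree $Q<M$, whose roots lie in $\mathbb K$. This is a contradiction. ∎

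## Appendix D

*Proof of Proposition 3.* By Fubini's theorem, it suffices to prove the assertion at almost every pair $(P^0,A)$. The properties in question are open.

**Step 1: Each update reads a new part of $A$.** Fix a regular $P^0$ and an index $l$, and write $q=q_l$. Let the columns of $Z$ form a basis of $\{z\in\mathcal Y_q:z^TX^0=0\}$, and define $Z'$ from $W^0$ in the same way. By Condition 3, both have at least $Q$ columns.

In (2), let $\mathcal A_l$ consist of the matrices $ZB+B'Z'^T$, with $B,B'$ arbitrary. In (1), let it consist of the matrices $ZB+B^TZ^T$.

Before node $q$ updates, its block is only multiplied on the right. Hence $Z^TP=0$ and $PZ'=0$ on all earlier local feasible sets. **Adding an element of $\mathcal A_l$ to $A$ changes none of the first $l-1$ local problems.**

Call a point of $N=\mathcal L_q(P^{l-1})$ *fresh* if $Z^TX$ and $Z'^TW$ have rank $Q$. We show by induction on $l$ that, for almost every $(P^0,A)$, the minimizer $P^l$ is unique, nondegenerate, regular and fresh.

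By Fubini's theorem, we may vary $A$ within a coset of $\mathcal A_l$, which keeps $N$ fixed. Apply Lemma 3 with $\phi(P)$ the orthogonal projection of $w(P)P$ onto $\mathcal A_l$. Knowing $\phi(P)$ is linearly equivalent to knowing $wZ^TP$ and $wPZ'$.

Suppose that $Z^TX$ has rank $r<Q$ at a minimizer. Apply Lemma 3(b) to the minors of order $r+1$ of $wZ^TP$. Their derivatives along $N$ vanish. Consequently, $z^T\dot Pb=0$ for every tangent vector $\dot P$ of $N$, whenever $z\in\operatorname{col}Z$, $z^TP=0$ and $Z^TPb=0$.

Choose a nonzero $z\in\operatorname{col}Z$ with $z^TX=0$, a nonzero $c\in\ker Z^TX$, and $b$ with $W^Tb=c$. Normalizing $X+tzc^T$ gives a curve in $N$ with $z^T\dot Pb=|z|^2|c|^2\ne0$, a contradiction. The same argument applies to $W$, so the minimizers are fresh.

At a fresh point, with $Y=wPZ'$, we have

$$
wP=Y(Z^TY)^\dagger(wZ^TP).
$$

The pseudoinverse is smooth on matrices of constant rank, and $wP$ determines $P$ by normalization. Thus $\phi$ is an injective immersion on the fresh part of $N$. Lemma 3(b) now gives uniqueness. The irregular points are null in $N$, because $N$ contains the regular point $P^{l-1}$ and irregularity is a polynomial condition on the local variables. Lemma 3(a) gives nondegeneracy and regularity.

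**Step 2: Reduction to $g=0$.** Let $\mathcal Z$ be the manifold of all chains $\zeta=(P^0,\dots,P^s)$ of regular points in which each $P^l$, $l\ge1$, is a fresh point of $\mathcal L_{q_l}(P^{l-1})$. It does not depend on $A$ or $g$.

Stationarity of each $P^l$ on its local feasible set is an affine system

$$
L_\zeta A=b_\zeta, \tag{14}
$$

where $L_\zeta$ does not depend on $g$, and $b_\zeta=0$ if $g=0$. By Step 1, $\mathcal A_l$ maps onto the $l$th group of equations and does not affect the earlier groups. Hence $L_\zeta$ is onto.

The solutions $(\zeta,A)$ of (14) therefore form an affine bundle $\mathcal I$ over $\mathcal Z$, of dimension $\dim\mathcal P+\dim\mathcal A$. The projection $(\zeta,A)\mapsto(P^0,A)$ maps null subsets of $\mathcal I$ to null sets.

Where all local Hessians are nonsingular, the implicit function theorem continues the chain as $P^0$ varies. Let $J(\zeta,A)$ be the resulting derivative of $P^0\mapsto\pi_1(P^s)$. Use coordinates $(a,y)$ near $P^l$, with $a=\pi_{q_l}$ and $y$ running along its fibers. The linearized step is

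$$
\dot a=d\pi_{q_l}\dot P^{l-1},\qquad \dot y=-(\partial_y^2f)^{-1}\partial_y\partial_af\,\dot a. \tag{15}
$$

Thus $J$ is rational in $A$ on each fiber of $\mathcal I$, and is unchanged when $f$ is multiplied by a constant.

Call $\zeta$ *good* if, for some $B\in\ker L_\zeta$, the cost $-w\langle B,P\rangle$ has nonsingular local Hessians and a surjective $J$. For such a chain, replace a solution $A$ of (14) by $A+tB$ and divide the cost by $t$. As $t\to\infty$, (15) converges to the corresponding formula for $-w\langle B,P\rangle$. So $J$ is onto somewhere on that fiber and, by rationality, almost everywhere on it.

It remains to show that almost every chain is good.

**Step 3: One good chain suffices.** Chains have a rational parametrization. Given a feasible $X$, put $C=C_q(X)$ and $S=C\Omega C^T\Gamma_1$, with $\Omega$ skew-symmetric, and set

$$
X^+=(I-S)^{-1}(I+S)X.
$$

These Cayley transforms cover almost all rotations of $U_q(X)$ for the inner product $\Gamma_1$. The rotations act transitively on feasible $Q$-frames in $U_q(X)$, since $m_q>Q$.

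Do the same for $W$ in (2), and obtain the initial filters from fixed ones by taking $C=I$. This gives a rational map $\omega\mapsto\zeta$. It is a submersion from a Zariski-open subset of a Euclidean space onto a subset of $\mathcal Z$ of full measure.

The orthogonal projector onto $\ker L_\zeta$ is rational in $\omega$. Let $B$ be its value on a free matrix $B'\in\mathcal A$. For $g=0$, the feasibility and stationarity equations are rational, so their linearizations have coefficients rational in $(\omega,B')$. Nonsingularity of the local Hessians and surjectivity of $J$ are rank conditions on these linearizations.

If the conditions hold at one pair $(\zeta,B)$, they hold on an open set of parameters, and hence for almost all parameters. Almost every chain is then good.

**Step 4: A good chain exists.** Fix a regular $\bar P$. Put $E=\mathbb R^M/\operatorname{col}\bar X$ and $E_q=U_q(\bar X)/\operatorname{col}\bar X$. Choose a basis of $E$ such that, for each $q$, its first $M-m_q$ vectors span a complement $F_q$ of $E_q$. Because $m_1$ is maximal, $F_1\subset F_q$ for all $q$.

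For the inner product $\operatorname{diag}(\tau,\tau^2,\dots)$ in this basis, the orthogonal complement of $E_q$ tends to $F_q$ as $\tau\to\infty$. The orthogonal projection with kernel $E_q$ therefore tends to a projection that fixes $F_1$ pointwise. For large $\tau$, the product of these projections along $q_1,\dots,q_s$ maps onto $E/E_1$.

In (1), take $g=0$ and $A_0=-\Sigma$, where $\Sigma\succeq0$ has kernel $\operatorname{col}\bar X$ and induces this inner product. Then $\bar P$ is the unique, nondegenerate global minimizer, and the maps $\Pi_q$ of Lemma 2 act on each column by the projections just described.

In (2), take $g=0$ and $A_0=\Gamma_1\bar P\Gamma_2$. The cost is $\frac12\|P-\bar P\|^2-Q$. The relative rotations lie in every $V_q$. On the remaining coordinates, $\Pi_q$ acts columnwise by orthogonal projections for the quotient inner products induced by $\Gamma_1$ and $\Gamma_2$. The required surjectivity is a rational rank condition that holds for one choice of these matrices. It therefore holds for almost every $(\Gamma_1,\Gamma_2)$.

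In both cases $d\pi_1\,\Pi_{q_s}\cdots\Pi_{q_1}$ is onto. For $(P^0,A)$ near $(\bar P,A_0)$, the local Hessians remain nonsingular and $J$ remains onto. By Step 1 with $g=0$, almost all these pairs generate chains in $\mathcal Z$, and those chains are good. ∎

## Appendix E

*Proof of Theorem 2.* Take data for which Lemma 1 and Proposition 3 hold.

**Step 1: A fixed accumulation point.** Let $d_n$ be the decrease of $f$ during sweep $n$. Since $\sum_nd_n<\infty$ and $\sum_n\varepsilon_n=\infty$, there is a subsequence of sweeps on which $d_n/\varepsilon_n\to0$. By (9), the steps of nodes $2,\dots,K-1$ tend to zero along it. After a further extraction, the states following the turns of nodes $1,\dots,K-1$ all converge to one point $\bar P$.

After the turn of node 1, we have $\delta_1=0$. Before the turn of a node $q\ge2$, we have $\delta_q\le\max(d_n,4Q\varepsilon_n)$, whether its update is accepted or rejected. By lower semicontinuity, $\bar P$ is a fixed point. Continuity of $T_K$ shows that the starting points of the following sweeps also converge to $\bar P$.

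In part 2 the steps tend to zero by hypothesis, and the same conclusion holds.

**Step 2: Linear convergence.** We have $f(P^i)\downarrow f(\bar P)$. Take a small ball around $\bar P$ on which Lemma 2 applies throughout a sweep. If $n$ is large and $P^{nK}$ is in this ball, (5) shows that sweep $n$ rejects nothing. By (6),

$$
c\|P^{nK}-\bar P\|^2\le f(P^{nK})-f(P^{(n+1)K})\le f(P^{nK})-f(\bar P). \tag{16}
$$

The right side tends to zero, so by continuity of $T$ the next sweep also starts in the ball. By induction, all later sweeps start there and reject nothing.

Since $f(P)-f(\bar P)\le C\|P-\bar P\|^2$, the first inequality in (16) reduces the excess cost by a fixed factor per sweep. Equation (16) and smoothness of the $T_q$ then give linear convergence of the iterates.

**Step 3: The local stable set of a saddle point is null.** If $\bar P$ is not a strict local minimizer, its nonsingular Hessian has a negative direction. Let $\mathcal W$ be the Borel set of points whose $T$-orbits stay in the ball and converge to $\bar P$.

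By (7), any $\xi,\xi'\in\mathcal W$ satisfy

$$
H(\xi-\xi')\ge\lim_nH(T^n\xi-T^n\xi')=0.
$$

Each line in a fixed negative direction therefore meets $\mathcal W$ at most once, and $\mathcal W$ is null.

Within the ball, $\mathcal W$ is a union of fibers of the submersion $\pi_1$, so $\pi_1(\mathcal W)$ is null as well. Let $\mathcal E_0$ be the union of these images over the finitely many such fixed points.

**Step 4: Pulling back.** Given a null set $\mathcal E_n$, let $\mathcal N_n$ consist of the regular points from which some sweep ends at an irregular point or in $\pi_1^{-1}(\mathcal E_n)$. Here we allow any choice of local minimizers and any pattern of rejections at nodes $2,\dots,K-1$.

There are finitely many patterns, and each executes a sequence of distinct nodes. Preimages of null sets under submersions are null, so Proposition 3 shows that $\mathcal N_n$ is null.

The update at node 1 is always executed, and its solution set depends only on $\pi_1(P)$. Thus $\mathcal N_n$ is a union of fibers of $\pi_1$, and $\mathcal E_{n+1}=\pi_1(\mathcal N_n)$ is null.

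Almost every $P^0$ is regular and lies outside $\bigcup_n\pi_1^{-1}(\mathcal E_n)$. By construction, the starting point of every later sweep has the same two properties, so it belongs to none of the sets $\mathcal W$. The limit found in Step 2 is therefore a strict local minimizer. ∎
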